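\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\bb{{\bf b}}\def\bx{{\bf x}}\def\by{{\bf y}}\def\bz{{\bf z}}\def\bw{{\bf w}}
\def\bB{{\bf B}}\def\bS{{\bf S}}
\def\bE{{\mathbb E}}\def\bP{{\mathbb P}}\def\bR{{\mathbb R}}\def\bZ{{\mathbb Z}}
\def\e{{\sf e}}\def\ov{{\sf ov}}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}\def\sgn{\operatorname{sgn}}

\title{Limits of System Identification from Unlabeled Ordered Samples under Worst-Case Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{Unlabeled Ordered Sampling} (UOS), a signal must be recovered from linear measurements, some of which are deleted at unknown positions. Haghighatshoar and Caire showed that an i.i.d.\ Gaussian matrix tolerates a constant fraction of worst-case deletions at constant oversampling and constant \textit{Signal-to-Noise Ratio} (SNR). They proposed system identification, where the matrix is a convolution with a training sequence, as an application. In this paper, we prove that their guarantee cannot be extended to this application. Fix any deletion rate $\theta>0$ and let $k$ be large. For \textit{every} training sequence, of \textit{every} length, there are two unit impulse responses of length $k$ with almost disjoint spectra whose outputs, after suitable deletions, differ by only a fraction $k^{-c(\theta)}$ of the training energy. Under worst-case deletions and noise, even the magnitude response is therefore lost. At bounded oversampling, a bounded number of deletions already defeats any fixed SNR. Conversely, we construct a training sequence that identifies the magnitude response to constant accuracy at an SNR of order $\log k$ and a deletion rate of order $1/(\log k\log\log k)$. Thus, for SNRs between $C\log k$ and $e^{\sqrt{\log k}}$, the best tolerable deletion rate for this task is $(\log k)^{-\Theta(1)}$.
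\end{abstract}

\begin{IEEEkeywords}
Unlabeled Sensing, System Identification, deletion channel, training sequence design.
\end{IEEEkeywords}

\section{Introduction}
Estimating an impulse response $\by\in\bR^k$ from the response of a system to a known training sequence is one of the oldest linear inverse problems in signal processing. If some output samples are lost and the others carry no time stamps, the observation is
\begin{align}\label{model}
\bx=\bS\bB\by+\bw .
\end{align}
Here $\bB$ is a known $n\times k$ matrix, $\bw$ is noise, and the unknown matrix $\bS$ keeps $m$ of the $n$ samples in their original order.

Model \eqref{model} is a case of \textit{unlabeled sensing}. For a generic matrix, $2k$ noiseless samples determine every signal, even without the ordering \cite{UHV,Dok,TP}. The effect of noise on a fully shuffled Gaussian design was studied in \cite{PWC,LWX}. Hong and Tsakiris \cite{HT} investigated noiseless uniqueness under permutations for Toeplitz matrices.

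The ordered model, UOS, is due to Haghighatshoar and Caire \cite{HC}. They proved a \textit{Relaxed Restricted Isometry Property} (R-RIP) for i.i.d.\ Gaussian matrices when $k/n$ and the deletion rate $\theta=1-m/n$ are small constants. It guarantees recovery up to a fixed precision, simultaneously for all signals, all deletion patterns, and all noise vectors of small relative energy. They then applied their algorithm to system identification with a white Gaussian training sequence, and observed nearly the same numerical performance as with independent rows. It is natural to expect the guarantee to carry over as well. In Compressed Sensing, which is the model for \cite{HC}, random convolutions cost only logarithmically more measurements \cite{KMR}.

One obstruction is obvious: a deletion can imitate a delay. This is harmless in most applications, and it disappears if one asks only for the magnitude response. The question is whether anything else goes wrong, and if so, whether a longer or better training sequence repairs it.

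\subsection{Contribution}
We show that there is a second obstruction, which no training sequence removes. At any constant deletion rate, two sufficiently long filters occupying different frequencies can produce almost the same observation (Theorems \ref{t:all} and \ref{t:gauss}). When $n/k$ is bounded, a number of deletions independent of $k$ defeats any fixed SNR (Theorem \ref{t:prop}). We also construct a training sequence (Theorem \ref{t:design}) which shows that, for the magnitude response, our bound on the deletion rate is tight up to the power of $\log k$ (Corollary \ref{c:rate}). We know of no earlier bounds of this kind.

Two ideas come from other areas. Comparing sequences after deleting a small fraction of each is the basis of the $\bar f$ metric of Feldman \cite{Fel} and Katok \cite{Kat}. De la Rue \cite{dlR} constructed zero-entropy Gaussian processes that are loosely Bernoulli, so that independent realizations are close in this metric. The phenomenon behind Section \ref{s:match} should be credited to him. We prove a finite, quantitative form of it from scratch. To apply it to an arbitrary deterministic input, we locate a scale at which the input looks white. This is an increment argument, similar in spirit to the regularity lemmas for words in \cite{APP,GHL}, but carried out in the frequency domain.

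\subsection{Notation}
Vectors and matrices are boldface, $\|\cdot\|$ is the $l_2$ norm, and logarithms are natural. We write $[a:b]=\{a,\dots,b\}$, $\e(f)=e^{2\pi\sqrt{-1}f}$, and $\sgn a=a/|a|$ with $\sgn0=1$. The binary entropy is $h(\theta)$. The standard circular complex Gaussian law is ${\sf CN}(0,1)$, and its modulus is called \textit{Rayleigh}. The letters $c,C$ denote positive absolute constants that may change between occurrences, unless a dependence is indicated.

\section{Statement of the Problem}
\subsection{Basic Setup}
A training sequence is a nonzero $\bb=(b_0,\dots,b_{\tau-1})\in\bR^\tau$, extended by zero to $\bZ$. Put $n=\tau+k-1$ and
\[
(\bB\by)_t=\sum_{s=0}^{k-1}b_{t-s}y_s,\qquad 0\le t<n .
\]
For $\bz,\bz'\in\bR^n$ define
\[
\Delta_d(\bz,\bz')=\min_{\bS,\bS'}\|\bS\bz-\bS'\bz'\|,
\]
where $\bS,\bS'$ range over ordered selections of $n-\lfloor d\rfloor$ samples. A \textit{matching} is an increasing bijection between some positions of $\bz$ and some positions of $\bz'$. Its \textit{cost} is the sum of the squared differences of matched samples. If it leaves at most $d$ samples of $\bz$ unmatched, its cost is an upper bound on $\Delta_d^2$.

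The midpoint of $\bS\bB\by$ and $\bS'\bB\by'$ for a minimizing pair is an observation \eqref{model} of both $\by$ and $\by'$, with noise of norm $\frac12\Delta_d(\bB\by,\bB\by')$. No smaller noise can confuse them. Thus $\Delta_d$ decides whether a worst-case guarantee like \cite[Theorem 1]{HC} is possible. Since we compare different training sequences, we measure the SNR against the training energy, as $\|\bb\|^2\|\by\|^2/\|\bw\|^2$. Remark \ref{r:snr} relates this to the convention of \cite{HC}.

Let $\hat y(f)=\sum_sy_s\e(-fs)$, and define the \textit{spectral overlap}
\[
\ov(\by,\by')=\int_0^1|\hat y(f)|\,|\hat y'(f)|\,df .
\]
It bounds the correlation of $\by$ with every delay of $\by'$. For unit vectors, $\||\hat y|-|\hat y'|\|_{L^2}^2=2-2\,\ov(\by,\by')$.

\subsection{Main Results}
For comparison, consider an i.i.d.\ standard Gaussian matrix, with $k/n$ and $\theta$ small constants. By \cite[Proposition 2]{HC}, with high probability $\Delta_{\theta n}^2\ge m/2$ for all unit pairs with overlap at most $\frac12$. So $\Delta_{\theta n}$ is comparable to the norm of a column. For a convolution matrix, that norm is $\|\bb\|$.

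\begin{theorem}[Every training sequence]\label{t:all}
There is an absolute constant $C_0$ with the following property. Let $0<\theta\le\frac12$, $k\ge\exp(\theta^{-2C_0})$, and $\varepsilon=k^{-\theta^{C_0}}$. There is a random pair of unit vectors $\by,\by'\in\bR^k$, whose law depends only on $k$ and $\theta$, such that for every $\tau$ and every $\bb\in\bR^\tau$, with probability at least $1-\theta$,
\begin{align}\label{confuse}
\ov(\by,\by')\le\varepsilon
\qquad\text{and}\qquad
\Delta_{\theta n}(\bB\by,\bB\by')\le\varepsilon\|\bb\| .
\end{align}
\end{theorem}

For the training sequence of \cite{HC}, the exponent does not depend on $\theta$.

\begin{theorem}[Gaussian training]\label{t:gauss}
Let $\theta,k$ be as in Theorem \ref{t:all}, let $\tau\ge1$, and let $\bb$ have i.i.d.\ ${\sf N}(0,1)$ entries. There is a deterministic pair of unit vectors for which \eqref{confuse} holds with $\varepsilon=k^{-1/13}$, with probability at least $1-\theta$.
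\end{theorem}

\begin{theorem}[Bounded oversampling]\label{t:prop}
For all $\kappa,\varepsilon\in(0,1)$ there are $d_0,k_0$ such that the following holds. If $k\ge k_0$ and $k/n\ge\kappa$, then for every $\bb$ there are unit vectors with $\ov(\by,\by')\le\varepsilon$ and $\Delta_{d_0}(\bB\by,\bB\by')\le\varepsilon\|\bb\|$.
\end{theorem}

\begin{theorem}[Designed training]\label{t:design}
For every $\mu\in(0,1]$ there is $c_\mu>0$ such that the following holds. Let $k\ge2$, $0<\theta\le\frac12$, $h(\theta)\le c_\mu/\log k$, and $\tau\ge(k\log k)^2/c_\mu$. Then some nonzero $\bb\in\bR^\tau$ satisfies
\[
\Delta_{\theta n}(\bB\by,\bB\by')^2\ge c_\mu\|\bb\|^2/\log k
\]
for all $\by,\by'$ of norm at most $1$ with $\||\hat y|-|\hat y'|\|_{L^2}\ge\mu$.
\end{theorem}

Call $\theta\le\frac12$ \textit{tolerable at SNR $s$} if some training sequence and some estimator return $|\hat y|$ within $L^2$ error $\frac12$ from \eqref{model}. This is required for every unit $\by$, every $\bS$ with $\lfloor\theta n\rfloor$ deletions, and every $\bw$ with $\|\bw\|^2\le\|\bb\|^2/s$. Let $\theta^*(k,s)$ be the supremum of the tolerable rates.

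\begin{corollary}\label{c:rate}
For all large $k$ and $C\log k\le s\le e^{\sqrt{\log k}}$,
\[
\frac{c}{\log k\,\log\log k}\le\theta^*(k,s)\le\frac1{(\log k)^{c}} .
\]
\end{corollary}
\begin{IEEEproof}
For the first inequality, apply Theorem \ref{t:design} with $\mu=\frac12$ and return the magnitude response of any unit vector consistent with $\bx$. For the second, let $\theta\ge(\log k)^{-1/(2C_0)}$. Theorem \ref{t:all} applies with $\varepsilon\le e^{-\sqrt{\log k}}$. It gives a common observation of two filters whose magnitude responses are at distance at least $\sqrt{2-2\varepsilon}>1$.
\end{IEEEproof}

Theorems \ref{t:all} and \ref{t:gauss} are proved in Sections \ref{s:match} and \ref{s:lower}, Theorem \ref{t:design} in Section \ref{s:design}, and Theorem \ref{t:prop} in the Appendix.

\section{Matching Two Gaussian Sequences}\label{s:match}
In this section, we construct Gaussian sequences whose independent copies can be matched almost entirely. Their frequencies are arranged on a binary tree. At each node, a few deletions align the relative phase of the two branches, and this brings the two amplitudes closer by a constant factor.

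\subsection{Basic Setup}
Let $\eta>0$ be below a small absolute constant. Let $H$ be the least integer with $(255/256)^H\le\eta^7$, put $D=2^H$, and let $q$ be the least power of two with $q\ge(D/\eta)^{10}$. Then $D,q\le\eta^{-C}$. Let $N\ge q$ and $T_1\ge N^3$ be powers of two, and set
\[
T_v=q^{2(v-1)}T_1\quad(v\le D),\qquad T_v=T_D\quad(v>D),\qquad U=qT_{D-1}=T_D/q .
\]
The tree has root $1$, each node $v<D$ has children $2v$ and $2v+1$, and the leaves are $\ell\in[D:2D-1]$.

A \textit{Gaussian polynomial} is a finite sum $\sum_jc_j\xi_j\e(\nu_ju)$ with deterministic $c_j,\nu_j$ and i.i.d.\ ${\sf CN}(0,1)$ variables $\xi_j$. Let $E_\ell,E'_\ell$ be $2D$ independent Gaussian polynomials with frequencies in $[0,2/T_D)$. For a carrier $f_*\in[1/N,2/N)$, define
\begin{align}\label{tree}
E_v(u)=\frac{E_{2v}(u)+\e(u/T_v)E_{2v+1}(u)}{\sqrt2},\qquad
z(u)=\sqrt2\Re\big[\e(f_*u)E_1(u)\big],
\end{align}
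and define $E'_v$ and $z'$ in the same way.

\begin{proposition}\label{p:block}
Suppose that all $2D$ leaf variances lie in $[(1-\eta/D)\sigma^2,(1+\eta/D)\sigma^2]$, where $\sigma>0$. Then $z$ and $z'$, restricted to $[0:U-1]$, admit a matching with at most $C\eta U$ unmatched samples in expectation and with expected cost at most $C\sigma^2U/N^2$.
\end{proposition}

We need two lemmas, both proved in the Appendix. For a pair of Rayleigh variables with an arbitrary joint law, put
\[
V(R,R')=\bE(R-R')^2+\tfrac1{512}\bE(R^2-R'^2)^2 .
\]
For an independent pair, $V=2-\frac\pi2+\frac2{512}<1$.

\begin{lemma}[Contraction]\label{l:contract}
Let $(R_1,R'_1)$ and $(R_2,R'_2)$ be independent copies of a pair $(R,R')$ of Rayleigh variables. Let $\psi$ be independent of them and uniform on the unit circle. Put $Z=(R_1+\psi R_2)/\sqrt2$ and $Z'=(R'_1+\psi R'_2)/\sqrt2$. Then $|Z|$ and $|Z'|$ are Rayleigh, and $V(|Z|,|Z'|)\le\frac{255}{256}V(R,R')$.
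\end{lemma}

\begin{lemma}[Two tones]\label{l:tones}
Let $0<\omega\le1$ and $(1-2\eta^2)r'\le r\le r'$. The sequences $r\cos(\omega i+\phi)$ and $r'\cos(\omega i+\phi')$, $0\le i<L$, admit a matching with at most $C(\eta L+\omega L+1/\omega)$ unmatched samples, in which matched samples differ by at most $\omega r$.
\end{lemma}

In Lemma \ref{l:tones}, the mismatch of amplitudes is paid for entirely by deletions. This is why the cost in Proposition \ref{p:block} can be far smaller than any fixed power of $\eta$.

\subsection{Proof of Proposition \ref{p:block}}
We may assume $\sigma=1$. Put $L=N^2$, so that $L$ divides every $T_v$ and $L/T_v\le1/N\le1/q$.

\subsubsection{Regularity}
The $i$-th derivative of a leaf function at $0$ has expected modulus at most $2(4\pi/T_D)^i$. By Taylor expansion, $\bE\sup_{[0,T_D]}(|E_\ell|+T_D|\dot E_\ell|)\le C$. Hence, outside an event of probability $C\eta$, all $2D$ of these suprema are at most $D/\eta$. Each $E_v$ is a sum of at most $D$ leaf functions, with coefficients at most $1$, modulated by frequencies in $[0,2/T_v]$. With $A=14D^2/\eta$, we obtain
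\begin{align}\label{regular}
|E_v|,\,|E'_v|\le A,\qquad|\dot E_v|,\,|\dot E'_v|\le A/T_v\qquad\text{on }[0,2U].
\end{align}
A child $a$ of $v$ has $T_a\ge q^2T_v$. So, under \eqref{regular}, $E_a$ and $E'_a$ change by at most $2A/q$ over a distance $2qT_v$.

\subsubsection{Shifts}
For $v<D$, let $\psi_v(u)=\sgn E_{2v+1}(u)\,\overline{\sgn E_{2v}(u)}$, and define $\psi'_v$ likewise. For $u\in[0,U)$, let $u_v$ be the largest multiple of $qT_v$ not exceeding $u$. Set $s_D=0$. For $v=D-1,\dots,1$, set $s_v=s_{v+1}+t_v$, where $t_v$ is the least multiple of $L$ in $[0,T_v)$ with
\begin{align}\label{align}
\big|\e(s_v/T_v)\,\psi'_v(u_v+s_{v+1})-\psi_v(u_v)\big|\le2\pi/q .
\end{align}
It exists because $L/T_v\le1/q$. The grids are nested, so $s_v$ depends on $u$ only through $u_v$. Also
\begin{align}\label{sizes}
0\le s_1-s_{v+1}<2T_v,\qquad0\le s_1-s_v\le2T_v/q^2 .
\end{align}
Put $u'=u+s_1$.

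\subsubsection{Comparison with an ideal recursion}
Fix $u$. By \eqref{tree}, the numbers $R_v=|E_v(u)|$ satisfy
\[
R_v=\big|R_{2v}+\e(u/T_v)\psi_v(u)R_{2v+1}\big|/\sqrt2 .
\]
Define $R'_v$ by the same recursion, with the \textit{same} phases, starting from $R'_\ell=|E'_\ell(0)|$. Assume \eqref{regular} and $\min_vR_v\ge\eta/D$. We bound $\delta_v=\big||E'_v(u')|-R'_v\big|$.

At a leaf, $\delta_\ell\le2A/q$. At an internal node, put $\bar u=u_v+s_{v+1}$. Since $|u'-\bar u|\le2qT_v$, evaluating the children at $\bar u$ gives
\[
\sqrt2\,|E'_v(u')|=\Big||E'_{2v}(\bar u)|+\e(u/T_v)\,\e(s_1/T_v)\psi'_v(\bar u)\,|E'_{2v+1}(\bar u)|\Big|+O(A/q).
\]
By \eqref{align} and \eqref{sizes}, $\e(s_1/T_v)\psi'_v(\bar u)$ is within $C/q$ of $\psi_v(u_v)$. The inequality $|\sgn x-\sgn x'|\le2|x-x'|/|x|$ shows that $\psi_v(u_v)$ is within $CAD/(\eta q)$ of $\psi_v(u)$. For a child $a$, $|E'_a(\bar u)|$ is within $\delta_a+2A/q$ of $R'_a$. Therefore
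\[
\delta_v\le\delta_{2v}+\delta_{2v+1}+CA^2D/(\eta q).
\]
Summing over the tree gives $\delta_1\le CD^6/(\eta^3q)\le\eta^3$.

\subsubsection{The amplitudes agree}
The joint law of the $2D$ variables $E_\ell(u),E'_\ell(0)$ is within $C\eta$, in total variation, of the i.i.d.\ ${\sf CN}(0,1)$ law. We compute under the latter. Every $R_v$ is then Rayleigh, so
\[
\bP[\min_vR_v<\eta/D]\le2\eta^2/D,\qquad\bP[R_1<\eta]\le\eta^2 .
\]
A common rotation of the $E_\ell(u)$ below $v$ preserves their law, rotates $E_v(u)$, and fixes $(R_v,R'_v)$. Thus $\sgn E_v(u)$ is uniform and independent of $(R_v,R'_v)$. Sibling subtrees are independent, so Lemma \ref{l:contract} applies level by level. It yields $\bE(R_1-R'_1)^2\le(255/256)^H\le\eta^7$, whence $\bP[|R_1-R'_1|>\eta^3]\le\eta$.

Returning to the original law and using the bound on $\delta_1$, we conclude that, except with probability $C\eta$, the amplitudes $r=|E_1(u)|$ and $r'=|E'_1(u')|$ satisfy $r\ge\eta$ and $|r-r'|\le2\eta^3$. In that case
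\begin{align}\label{balanced}
\min\{r,r'\}\ge(1-2\eta^2)\max\{r,r'\}.
\end{align}

\subsubsection{The matching}
Cut $[0,U)$ into cells of length $L$. Keep the cell starting at $u$ if \eqref{balanced} holds and $u-u_v<(q-2)T_v$ for all $v<D$. The expected fraction of discarded cells is at most $C\eta+2D/q\le C\eta$.

For a kept cell, $u'$ is a multiple of $L$, and \eqref{sizes} gives $u'-s_{v+1}<u_v+qT_v$ for all $v<D$. Taking $v=D-1$ shows that $u'<U$. Now let $u<\tilde u$ be two kept starting points. If $u_v=\tilde u_v$ for all $v$, their shifts are equal. Otherwise, let $v$ be the largest index with $u_v\ne\tilde u_v$. The two points share $s_{v+1}$, and
\[
u'-s_{v+1}<u_v+qT_v\le\tilde u\le\tilde u'-s_{v+1}.
\]
Hence $u\mapsto u'$ is an increasing injection of the kept cells into the cells of $z'$.

On every cell, replace $E_1$ and $E'_1$ by their values at the start of that cell. Their frequencies lie in $[0,2/T_1]$, so the expected total squared change of $z$ and $z'$ is at most $CU(L/T_1)^2\le CU/N^2$. Each pair of corresponding cells now carries two tones with $\omega=2\pi f_*$ and amplitudes $\sqrt2r,\sqrt2r'$ obeying \eqref{balanced}. Lemma \ref{l:tones} matches them, leaving at most $C(\eta+1/N)L\le C\eta L$ samples unmatched, at cost at most $CL|E_1(u)|^2/N^2$. Since $\bE|E_1(u)|^2\le2$, summing over the cells proves the proposition. \hfill$\blacksquare$

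\section{Lower Bound for Every Training Sequence}\label{s:lower}
We now place the tree at a random frequency and a random scale. The aim is that, most of the time, the training sequence either excites all the leaves equally or hardly excites them at all.

\subsection{Construction of the Filters}
Let $\eta=c\theta^2$ with $c$ small, and let $D,q$ be as in Section \ref{s:match}. Put $W=4q^{2(D-1)}$. We will choose a power of two $N\ge q$ and an integer $P\ge1$ such that
\[
K:=N^5W^P\le k .
\]
The \textit{bands of level $p$} are the half-open intervals of width $w_p=N^{-3}W^{-p}$ that partition $[1/N,2/N)$. Choose $p\in[0:P-1]$ uniformly, and then a uniform band $I$ of level $p$. It consists of $W$ bands of level $p+1$, which we call \textit{slots}. Let $f_*$ be the left endpoint of a uniform slot among the first $W/2$.

Take $T_1=4/w_p$, so that a slot has width $1/T_D$. Put $f_1=0$, $f_{2v}=f_v$, $f_{2v+1}=f_v+1/T_v$, and for each leaf let
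\[
\Gamma_\ell=f_*+f_\ell+[0,1/T_D),\qquad\Gamma'_\ell=\Gamma_\ell+1/T_D .
\]
The $f_\ell$ are distinct multiples of $q^2/T_D$, and $f_\ell+2/T_D\le2/T_1=w_p/2$. So these are $2D$ distinct slots of $I$. Given $p$ and $I$, the law of each one is at most twice the uniform law on the slots of $I$. Each contains $M=K/T_D\ge N^2$ frequencies of the form $j/K$.

Let $\Gamma=\bigcup_\ell\Gamma_\ell$, and let $\xi_j$ be i.i.d.\ ${\sf CN}(0,1)$. Define
\[
g_s=\frac1{\sqrt{DMK}}\sum_{j/K\in\Gamma}\xi_j\,\e(js/K)\quad(0\le s<K),\qquad g_s=0\quad(K\le s<k).
\]
Set $\by^\circ=\sqrt2\Re{\bf g}$ and $\by=\by^\circ/\|\by^\circ\|$. Define $\by'^\circ$ and $\by'$ from $\Gamma'=\bigcup_\ell\Gamma'_\ell$ in the same way. The estimates below hold for both filters.

By orthogonality, $\|\by^\circ\|^2$ is an average of $DM$ independent unit exponential variables. Hence
\begin{align}\label{norm}
\bE(\|\by^\circ\|-1)^2\le N^{-2}.
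\end{align}
Given $\Gamma$, the mean of $|\hat g(f)|^2$ is an average of Fej\'er kernels centered at the points $j/K\in\Gamma$. The kernel has mass $1$ and is at most $1/(4Kf^2)$ at distance $f\le\frac12$ from its center. Its mass beyond distance $i/K$ is therefore at most $1/(2i)$. Summing over the frequencies in a slot gives
\begin{align}\label{leak}
\bE\int_{(\Gamma\cup-\Gamma)^c}|\hat y^\circ|^2\le\frac{2(2+\log M)}M\le\frac CN .
\end{align}

\subsection{Local Spectrum of the Training Sequence}
For $t\in\bZ$ and $j\in[0:K-1]$, let
\[
\beta_j(t)=\frac1{\sqrt K}\sum_{s=0}^{K-1}b_{t-s}\,\e(js/K),\qquad\Pi(t)=\frac1K\sum_j|\beta_j(t)|^2 .
\]
Parseval's identity gives $\sum_t\Pi(t)=\|\bb\|^2$. The output is
\[
(\bB\by^\circ)_t=\sqrt{2/(DM)}\,\Re\sum_{j/K\in\Gamma}\xi_j\beta_j(t).
\]
Write $X_t(J)$ for the average of $|\beta_j(t)|^2$ over $j/K\in J$. Given $p$, the expected average of any fixed nonnegative numbers over $\Gamma$ is at most $2N$ times their average over all $K$ frequencies. In particular,
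\begin{align}\label{energy}
\bE\|\bB\by^\circ\|^2\le2N\|\bb\|^2 .
\end{align}

Cut $\bZ$ into \textit{blocks} of length $U\le K/N^2$, with an independent uniform offset, and let $\mathcal T$ be the set of their starting points. For $0\le u<U$,
\[
\beta_j(t+u)-\e(ju/K)\beta_j(t)=\frac1{\sqrt K}\sum_{r=t+1}^{t+u}(b_r-b_{r-K})\,\e\big(j(t+u-r)/K\big).
\]
Let $F_j$ be the sum of the squared moduli of these differences over $t\in\mathcal T$ and $0\le u<U$. Each $t$ belongs to $\mathcal T$ with probability $1/U$. Thus, averaging over the offset and using Parseval's identity again,
\begin{align}\label{Fj}
\bE\,\frac1K\sum_jF_j\le\frac{4U}K\|\bb\|^2 .
\end{align}
Let $\tilde\bz$ be obtained from $\bB\by^\circ$ by replacing $\beta_j(t+u)$ with $\e(ju/K)\beta_j(t)$ on every block, and define $\tilde\bz'$ likewise. Then
\begin{align}\label{freeze}
\bE\|\bB\by^\circ-\tilde\bz\|^2\le8\|\bb\|^2/N .
\end{align}
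Conditionally on $p,I,f_*$ and $\mathcal T$, the restriction of $(\tilde\bz,\tilde\bz')$ to the block starting at $t$ has exactly the form \eqref{tree}, with
\[
E_\ell(u)=M^{-1/2}\sum_{j/K\in\Gamma_\ell}\xi_j\beta_j(t)\,\e\big((j/K-f_*-f_\ell)u\big)
\]
and with $E'_\ell$ given by the same sum over $\Gamma'_\ell$. The leaf variances are $X_t(\Gamma_\ell)$ and $X_t(\Gamma'_\ell)$.

\subsection{Finding a Flat Scale}
Call $t$ \textit{quiet} if $X_t(I)\le\Pi(t)/N$. If $t$ is not quiet, call it \textit{flat} when all $2D$ leaf variances lie within a factor $1\pm\eta/D$ of $X_t(I)$, and \textit{rough} otherwise.

\begin{lemma}\label{l:flat}
If $P\ge(D/\eta)^3\log N$, then $\bP[t\text{ is rough}]\le C\eta$ for every $\bb$ and $t$.
\end{lemma}
\begin{IEEEproof}
We may assume $\Pi=\Pi(t)>0$. Take a uniform point of $[1/N,2/N)$, and let $I_i$ be the band of level $i$ containing it. Then $Y_i=\Pi/N+X_t(I_i)$, $0\le i\le P$, is a martingale with $Y_i\ge\Pi/N$ and $\bE Y_0\le2N\Pi$. The ratios $\rho_i=Y_{i+1}/Y_i$ have mean $1$, so
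\[
\sum_{i<P}\bE(\rho_i-1-\log\rho_i)=\bE\log Y_0-\bE\log Y_P\le3\log N .
\]
All integrands on the left are nonnegative. Put $\lambda=\eta/D$. If $X_t(I_i)>\Pi/N$ and $|X_t(I_{i+1})/X_t(I_i)-1|>\lambda$, then $|\rho_i-1|>\lambda/2$, and the integrand is at least $\lambda^2/16$. For uniform $i$, this event has probability at most $48\log N/(\lambda^2P)$. Each of our $2D$ slots has law at most twice the uniform one. The probability of being rough is therefore at most $192D^3\log N/(\eta^2P)\le192\eta$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:all}}
Take $P=\lceil(D/\eta)^3\log N\rceil$. At most two blocks cross an end of $[0:n-1]$. We leave them unmatched, losing at most $2U\le\eta n$ samples. Every other block is treated according to its starting point. In the following expectations, the block length $U$ cancels the probability $1/U$ of being a starting point.
\begin{itemize}
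\item Rough blocks are left unmatched. By Lemma \ref{l:flat}, they contain at most $C\eta n$ samples in expectation.
\item Quiet blocks are matched identically. Given $p$ and $I$, each leaf variance has mean at most $2X_t(I)$. The expected cost is at most $\sum_t4\Pi(t)/N=4\|\bb\|^2/N$.
\item Flat blocks are matched by Proposition \ref{p:block} with $\sigma^2=X_t(I)$. This loses at most $C\eta n$ samples in expectation. Since $\bE X_t(I)\le N\Pi(t)$, the expected cost is at most $C\|\bb\|^2/N$.
\end{itemize}
Concatenation gives a matching of $\tilde\bz$ and $\tilde\bz'$. As $\eta=c\theta^2$, it leaves more than $\theta n$ samples unmatched with probability at most $\theta/2$.

Apply Markov's inequality to its cost and to \eqref{norm}, \eqref{leak}, \eqref{energy}, and \eqref{freeze} for both filters. With probability at least $1-\theta/2$, each of these nine quantities is at most $20/\theta$ times the bound on its mean. On this event $\|\by^\circ\|\ge\frac12$, and
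\[
\|\bB\by-\bB\by^\circ\|\le2\big|\|\by^\circ\|-1\big|\,\|\bB\by^\circ\|\le C\|\bb\|/(\theta\sqrt N).
\]
The same holds for $\by'$. The sets $\Gamma\cup-\Gamma$ and $\Gamma'\cup-\Gamma'$ are disjoint, so the Cauchy--Schwarz inequality bounds the overlap by the leakage in \eqref{leak}. Altogether, with probability at least $1-\theta$,
\begin{align}\label{final}
\ov(\by,\by')\le\frac C{\theta\sqrt N},\qquad
\Delta_{\theta n}(\bB\by,\bB\by')\le\frac{C\|\bb\|}{\theta\sqrt N}.
\end{align}

It remains to choose $N$. Since $D$, $q$, and $\log W$ are at most $\theta^{-C}$, there is an absolute $C_1$ with $\log K\le\theta^{-C_1}\log N$. Let $N$ be the largest power of two not exceeding $k^{\theta^{C_1}}$. Then $K\le k$. If $C_0$ is large enough, $k\ge\exp(\theta^{-2C_0})$ implies both $N\ge q$ and $C/(\theta\sqrt N)\le k^{-\theta^{C_0}}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:gauss}}
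Take $P=1$, and let $N$ be the largest power of two with $N^6\le k$. For large $C_0$ we have $N\ge W/\eta\ge q$, so $K\le\eta k$.

For $K-1\le t\le\tau-1$, the variables $|\beta_j(t)|^2$ with $0<j<K/2$ are i.i.d.\ unit exponentials. Chebyshev's inequality, applied to $I$ and to the $2D$ slots, shows that such a $t$ is rough with probability at most $CD^3/(\eta^2N^2)\le\eta$. Every $t\ge\tau+K-1$ is quiet. At most $2K\le2\eta n$ values of $t\ge0$ remain. Averaged also over $\bb$, rough blocks thus contain at most $C\eta n$ samples.

This was the only use of Lemma \ref{l:flat}, and all other estimates hold conditionally on $\bb$. So \eqref{final} holds with probability at least $1-\theta$ over $(\bb,\by,\by')$, and $C/(\theta\sqrt N)\le k^{-1/13}$. By Fubini's theorem, some fixed pair does at least as well. \hfill$\blacksquare$

\begin{remark}\label{r:snr}
In \cite{HC}, the SNR is $\|\bS\bB\by\|^2/\|\bw\|^2$. Suppose in Theorem \ref{t:gauss} that $\tau\ge3k$ and $\theta\le\frac14$. At least $n/2$ entries of $\bB\by$ are ${\sf N}(0,1)$, and likewise for $\by'$. By Markov's inequality, with probability at least $1-\theta$, at most $n/8$ of these entries in each output have modulus below $\theta/32$, and $\|\bb\|^2\le2n/\theta$. Every selection then retains energy at least $c\theta^3\|\bb\|^2$. So, with probability at least $1-2\theta$, the two filters are confused at an SNR of at least $c\theta^3k^{2/13}\ge k^{1/7}$ in the convention of \cite{HC} as well. \hfill$\lozenge$
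\end{remark}

\section{Design of a Training Sequence}\label{s:design}
In this section, we prove Theorem \ref{t:design}. The lower bound relied on many frequencies being excited at once. We therefore transmit random sets of tones of widely varying size, so that for any two well-separated filters there are segments in which a single distinguishing tone dominates. Constants $C_\mu$ depend only on $\mu$.

\subsection{Basic Setup}
Put $\gamma=\mu/100$, $J=\lceil k/\gamma^2\rceil$, $M=2J$, $L=M+k$, $G=\lfloor\tau/L\rfloor$, and $\Lambda=\lceil\log_2(32J/(\mu\gamma)^2)\rceil\le C_\mu\log k$. The tones of frequencies $\nu_j=(j-\frac12)/M$, $j\in[1:J]$, are orthogonal on any $M$ consecutive samples.

\textit{Segment $i$} is $[iL:(i+1)L-1]$. Independently for each $i\in[0:G-1]$, draw $l$ uniformly from $[0:\Lambda-1]$. Given $l$, draw independent weights $\sigma_j$, equal to $2^l$ with probability $2^{-l}$ and to $0$ otherwise. Set
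\[
b_{iL+u}=\sum_{j=1}^J\sqrt{2\sigma_j/J}\,\cos(2\pi\nu_ju),\qquad0\le u<L,
\]
and let $\bb$ vanish elsewhere. As $\bE\sigma_j=1$ and $L\le2M$, we have $\|\bb\|^2\le4GM$ with probability at least $\frac12$.

Fix a pair $\by,\by'$ as in the theorem, with outputs $\bz,\bz'$. Put $\alpha_j=|\hat y(\nu_j)|^2/J$, and define $\alpha'_j$ likewise. Then $\sum_j\alpha_j=\|\by\|^2\le1$. Call the last $M$ samples of a segment \textit{steady}. There, $\bz$ is a sum of orthogonal tones of energies $M\sigma_j\alpha_j$. In segments outside $[0:G-1]$, the steady samples vanish.

The derivatives of $\hat y$ and $\hat y'$ have $L^2$ norm at most $2\pi k$. Hence $(|\hat y|-|\hat y'|)^2$ has total variation at most $16\pi k$, and its Riemann sum satisfies
\[
\sum_j\big(\sqrt{\alpha_j}-\sqrt{\alpha'_j}\big)^2\ge\mu^2-16\pi k/M\ge\mu^2/2 .
\]
Exchanging the filters if necessary, the terms with $\alpha_j>\alpha'_j$ contribute at least $\mu^2/4$. Let
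\[
\mathcal J=\big\{j:\ \alpha_j\ge\mu^2/(16J),\ \ \alpha'_j\le(1-\mu/4)^2\alpha_j\big\}.
\]
Among those terms, the ones violating either condition contribute at most $\mu^2/16$ per condition. Therefore $\sum_{j\in\mathcal J}\alpha_j\ge\mu^2/8$.

\subsection{Segments that Cannot Be Matched}
For $i\in[0:G-1]$ and $i'\in\bZ$, let $\mathcal E(i,i')$ be the event that both of the following hold.
\begin{itemize}
\item[(a)] In segment $i$, some $j\in\mathcal J$ has $\sigma_j\alpha_j\ge\gamma^{-2}$ and $\sum_{r\ne j}\sigma_r(\alpha_r+\alpha'_r)\le4$.
\item[(b)] The steady samples of $\bz'$ in the segments $[i'-2:i'+2]\setminus\{i\}$ have total energy at most $10M$.
\end{itemize}
Each $j\in\mathcal J$ has a level $l<\Lambda$ with $2^l\alpha_j\in[\gamma^{-2},2\gamma^{-2})$. By Markov's inequality for the other weights, this $j$ witnesses (a) with probability at least $2^{-l}/(2\Lambda)\ge\gamma^2\alpha_j/(4\Lambda)$. The witness is unique because $\gamma^{-2}>4$. Event (b) is independent of (a) and has probability at least $\frac12$. Thus
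\[
\bP[\mathcal E(i,i')]\ge p_0:=\gamma^2\mu^2/(64\Lambda).
\]

\begin{lemma}\label{l:loud}
Suppose that $\mathcal E(i,i')$ holds. Consider a matching that omits at most $\gamma^2M$ samples from segment $i$ of $\bz$ and sends the others into segments $[i'-2:i'+2]$. Then its cost on segment $i$ is at least $M$.
\end{lemma}
\begin{IEEEproof}
Let $a^2=\sigma_j\alpha_j$ for the witness $j$, so that $\gamma a\ge1$. Use only pairs in which both samples are steady. They omit at most $\gamma^2M+5k\le6\gamma^2M$ steady samples of segment $i$. The dominant tone has squared amplitude $2a^2$, so the norm of $\bz$ on these pairs is at least
\[
a\sqrt{M(1-12\gamma^2)}-2\sqrt M\ge(1-3\gamma)a\sqrt M .
\]
The norm of $\bz'$ on them is at most $\sqrt{M((1-\mu/4)^2a^2+14)}\le(1-21\gamma)a\sqrt M$. The difference is at least $\sqrt M$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:design}}
Consider $\bS,\bS'$ with $d=\lfloor\theta n\rfloor$ deletions each. Note that $n\le3GL\le6GM$. Let $\delta(u)$ count the deletions of $\bz$ before position $u$. Let $\delta'(u)$ count the deletions of $\bz'$ before the partner of the first kept position $\ge u$, with $\delta'(u)=d$ if there is no such position. Both functions are nondecreasing, and a kept position $u$ has partner $u-\delta(u)+\delta'(u)$.

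Call $i\in[0:G-1]$ \textit{clean} if each function grows by at most $\gamma^2M$ from $iL$ to $(i+1)L$. At most $12\theta G/\gamma^2$ segments are not clean. Define
\[
\varphi(i)=i-\lfloor\delta(iL)/L\rfloor+\lfloor\delta'(iL)/L\rfloor .
\]
On a clean segment, the matching satisfies the hypothesis of Lemma \ref{l:loud} with $i'=\varphi(i)$.

The two sequences of floors are nondecreasing with values in $[0,3\theta G]$. So there are at most $\binom{G+\lfloor3\theta G\rfloor}G^2\le e^{Ch(\theta)G}$ possible maps $\varphi$. Each is nondecreasing and fails to increase at most $3\theta G$ times. It therefore takes at least $G/2$ values when $c_\mu$ is small.

Fix $\varphi$ and choose one index $i$ for each of its values. Every integer lies in at most six of the sets $\{i\}\cup[\varphi(i)-2:\varphi(i)+2]$, and each set has at most six elements. Greedily, we find at least $G/72$ of these sets that are pairwise disjoint. The corresponding events $\mathcal E(i,\varphi(i))$ are independent. By the Chernoff bound, at least $p_0G/144$ of them occur, except with probability $e^{-p_0G/576}$.

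Take a $c\sqrt{p_0/k}$-net inside the set of pairs $(\by,\by')$ allowed in the theorem. It has at most $e^{C_\mu k\log k}$ points. For small $c_\mu$, the hypotheses on $\theta$ and $\tau$ give
\[
e^{C_\mu k\log k+Ch(\theta)G-p_0G/576}<\tfrac12,\qquad12\theta/\gamma^2\le p_0/288 .
\]
By the union bound and Lemma \ref{l:loud}, some $\bb$ with $\|\bb\|^2\le4GM$ satisfies
\[
\Delta_{\theta n}^2\ge p_0GM/288\ge p_0\|\bb\|^2/1152
\]
on the whole net. In particular, $\bb\ne0$. Finally, $\Delta_{\theta n}$ is $1$-Lipschitz in each argument, and the operator norm of $\bB$ is at most $\sqrt k\|\bb\|$. The bound thus extends to all allowed pairs with a smaller constant. Since $p_0\ge1/(C_\mu\log k)$, the theorem follows. \hfill$\blacksquare$

\section{Discussion and further Remarks}
Our lower bounds concern worst-case deletions and noise, which is the setting of \cite[Theorem 1]{HC}. They do not contradict the simulations in \cite{HC}, and they say nothing about uniformly random deletions. The constant $C_0$ given by the proof is very large, so Theorem \ref{t:all} limits what can be proved for large $k$ and is not a prediction for short filters. Theorem \ref{t:design} shows that a nearly exponential dependence of $k$ on $1/\theta$ is needed to defeat every training sequence at SNR $C\log k$.

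The obstruction comes from the missing labels. If $\bS$ were known, a sufficiently long Gaussian sequence would tolerate any rate $\theta<1$, with a stability constant independent of $k$. Indeed, by the ergodic theorem and compactness of the sphere, the empirical law of $\bB\by$ tends to ${\sf N}(0,1)$ uniformly over unit $\by$ as $\tau\to\infty$.

Three questions remain open. The first is the correct power of $\log k$ in Corollary \ref{c:rate}. The second is whether the phase response can also be identified, up to a delay, at an inverse polylogarithmic deletion rate. The third is efficient decoding: Theorem \ref{t:design} is an existence statement, and we give no algorithm for it.

\section{Conclusion}
We have shown that the worst-case guarantee for UOS at a constant deletion rate has no analogue for convolution matrices, whatever the length or design of the training sequence. For identifying the magnitude response at SNRs between $C\log k$ and $e^{\sqrt{\log k}}$, the best tolerable rate is $(\log k)^{-\Theta(1)}$.

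\appendices
\section{Proofs}
\subsection{Proof of Lemma \ref{l:contract}}
Multiplying $Z$ or $Z'$ by a further independent uniform phase gives a ${\sf CN}(0,1)$ variable, so both moduli are Rayleigh. Write
\[
a=\bE(R-R')^2,\qquad b=\bE(R^2-R'^2)^2,
\]
and let $a_+,b_+$ be the same quantities for $(|Z|,|Z'|)$. Put $\varrho=\bE RR'=1-a/2\in[0,1]$, so that $a/2\le1-\varrho^2\le a$. The three terms in
\[
|Z|^2-|Z'|^2=\tfrac12(R_1^2-R_1'^2)+\tfrac12(R_2^2-R_2'^2)+(R_1R_2-R'_1R'_2)\Re\psi
\]
are centered and orthogonal. Hence $b_+=b/2+1-\varrho^2\le b/2+a$.

Let $Q=Z\overline{Z'}$ and $Y=\Im Q$. Since $Y^2\le2|Q|(|Q|-\Re Q)$, and $1/x\ge2\lambda-\lambda^2x$ for $x,\lambda>0$,
\begin{align}\label{gain}
|Z-Z'|^2-(|Z|-|Z'|)^2=2(|Q|-\Re Q)\ge2\lambda Y^2-\lambda^2Y^2|Q| .
\end{align}
We have $\bE|Z-Z'|^2=a$. With $d_i=R_i-R'_i$,
\[
Y=\tfrac12(R_2R'_1-R_1R'_2)\Im\psi=\tfrac12(R_1d_2-R_2d_1)\Im\psi .
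\]
The first expression gives $\bE Y^2=(1-\varrho^2)/4\ge a/8$. The second gives $Y^2\le\frac12(R_1^2d_2^2+R_2^2d_1^2)$. Also $|Q|\le\frac12(R_1^2+R_1'^2+R_2^2+R_2'^2)$. By symmetry,
\[
\bE Y^2|Q|\le\tfrac12\bE\big[R_2^2d_1^2(R_1^2+R_1'^2+R_2^2+R_2'^2)\big]\le\tfrac12(b+4a).
\]
Here we used $d_1^2(R_1^2+R_1'^2)\le(R_1^2-R_1'^2)^2$ and $\bE R^2R'^2\le\bE R^4=2$. Taking $\lambda=1/32$ in \eqref{gain} yields
\[
a_+\le a-\frac a{128}+\frac a{512}+\frac b{2048}.
\]
Therefore $a_++\frac{b_+}{512}\le\frac{255}{256}a+\frac34\cdot\frac b{512}$, which proves the claim. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{l:tones}}
We may assume $r'>0$ and $\phi,\phi'\in[0,2\pi)$. Put $\lambda=r/r'$ and $\alpha_0=\arccos\lambda\le C\eta$. For $\alpha\in[j\pi+\alpha_0,(j+1)\pi-\alpha_0]$, let $F(\alpha)\in[j\pi,(j+1)\pi]$ solve $r\cos F(\alpha)=r'\cos\alpha$. In the interior of each such interval,
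\[
F'(\alpha)=|\sin\alpha|/\sqrt{\lambda^2-\cos^2\alpha}\ge1 .
\]
Keep those samples $i'$ of the second sequence whose phase $\alpha=\omega i'+\phi'$ lies in one of these intervals, except the first sample in each interval. The values of $F$ at successive kept samples increase by at least $\omega$. Hence $i=\lfloor(F(\alpha)-\phi)/\omega\rfloor$ is strictly increasing in $i'$, and the samples $i$ and $i'$ differ in value by at most $\omega r$.

At most $\omega L/\pi+2$ half-periods occur, and each loses at most $2\alpha_0/\omega+3$ samples. Since $|i-i'|\le3\pi/\omega+1$, at most $C/\omega$ further pairs have $i\notin[0:L-1]$, and we discard them. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:prop}}
Normalize $\|\bb\|=1$. Choose a power of two $N$, large in terms of $\varepsilon$, and then a power of two $A\ge N$, large in terms of $N$ and $\kappa$. Let $K$ be the largest power of two not exceeding $k$, and assume $K\ge AN^3$. For $K/N\le j<2K/N$, consider the unit filter
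\[
y^j_s=\sqrt{2/K}\cos(2\pi js/K),\qquad0\le s<K,
\]
padded with zeros. Its output is $\sqrt2\Re\beta_j(t)$.

Use blocks of length $U=K/N^2$, and let $F_j$ be as in \eqref{Fj}, whose derivation needs only $U\le K$. Put $Q_j=U\sum_{t\in\mathcal T}|\beta_j(t)|^2$. For some offset, the average of $F_j+Q_j/N^2$ over all $K$ indices is at most $5/N^2$. Split $[K/N,2K/N)$ into groups of $A$ consecutive indices. Some group has average at most $5/N$. At least $A/2$ of its members therefore satisfy
\[
F_j\le10/N,\qquad Q_j\le10N .
\]
For these $j$, consider the vectors $(\sqrt U|\beta_j(t)|)_t$, indexed by the blocks meeting $[0:n-1]$. They lie in a ball of radius $\sqrt{10N}$ in dimension at most $2N^2/\kappa+2$. If $A$ is large, more than $N$ of them lie in a set of diameter $1/N$. Among these we find $j,j'$ with $N\le|j-j'|<A$. The tail bound for the Fej\'er kernel gives $\ov(\by^j,\by^{j'})\le C/\sqrt N$.

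On every block, replace $\beta_j(t+u)$ by $\e(ju/K)\beta_j(t)$, and do the same for $j'$. The total squared change is at most $C/N$, and both outputs become pure tones on each block. Cut the blocks into cells of length $L=K/(AN)$, and intersect the cells with $[0:n-1]$. On each cell, give the second tone the amplitude and frequency of the first, keeping its initial phase. Since $|j-j'|L/K\le1/N$, the total squared change is at most $C(1+Q_j)/N^2\le C/N$.

Now a shift by at most $N$ samples in each cell brings the two phases within $4\pi/N$. The resulting matching has cost at most $CQ_j/N^2\le C/N$. It leaves at most $d_0=N\lceil2AN/\kappa+2\rceil$ samples unmatched. Hence $\Delta_{d_0}\le C/\sqrt N\le\varepsilon$, provided $k_0\ge\max\{2AN^3,d_0\}$. \hfill$\blacksquare$

\end{document}
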